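# Missing-data weights fixed on arrival: efficient quantile regression and the cost of adaptive recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted quantile regression with covariates missing at random is usually computed in two stages, because each weight depends on a missingness model fitted to all records. We ask when a weight can instead be fixed permanently as its record arrives, using only the fully observed variables and response indicators seen so far. Response probabilities are assumed bounded away from zero.

For a simple kernel recursion with nonnegative weights, we prove a finite-sample imbalance bound that holds for every fixed sequence of records. Its leading term is the product of two ridge approximation errors. For independent records satisfying standard regularity conditions, the resulting quantile estimator has the efficient expansion whenever these errors are small enough.

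We then determine, up to logarithmic factors, the minimax risk for the cohort mean of a bounded statistic, such as a coordinate of the quantile score. If the inverse response probability and the regression function are Hölder of orders $\alpha$ and $\gamma$ on $[0,1]^d$, the risk is $n^{-\min(1/2,\kappa)}$. When recruitment does not react to the data, $\kappa=(\alpha+\gamma)/d$, and weights fixed on arrival attain it. When recruitment may react, the best exponent falls to $(\alpha+\gamma)/\{d+2\min(\alpha,\gamma)\}$, while the best deterministic weights fixed on arrival have exponent $(\alpha+\gamma)/(d+2\alpha)$. Revising the weights then gains a power of $n$ exactly when $\gamma<\min(\alpha,d/2)$.

**Keywords** Adaptive recruitment · Minimax rate · Missing covariates · Streaming data · Weighted quantile regression

## 1 Introduction

Biobanks and multicenter cohorts are assembled over many years, and many of their records lack some covariates. Quantile regression (QR) [1] is commonly adjusted for this by inverse probability weighting (IPW) [2]. Let $y_i$ be the response and $\mathbf x_i\in\mathbb R^p$ the covariates. Let $\mathbf z_i$ be the fully observed part of $(y_i,\mathbf x_i)$, and $R_i$ the indicator of a complete record. The weighted quantile regression (WQR) estimator is

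$$\hat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\sum_{i=1}^nR_iw_i\,\rho_\tau(y_i-\mathbf x_i^T\boldsymbol\beta),\tag{1}$$

where $\rho_\tau$ is the check loss and $w_i$ stands in for $\omega_i=1/P(R_i=1\mid\mathbf z_i)$.

Fan et al. [3] recently made (1) computable for distributed and streaming data. Both of their algorithms fit a logistic missingness model to all sites before any record is weighted, and they regard this two-stage structure as intrinsic. In a stream, the first block must therefore wait for the last. They also leave substantial misspecification and heterogeneous sites for future work.

We study whether the waiting is necessary. We say that weights are *fixed on arrival* if $w_i$ is a deterministic function of $(\mathbf z_j,R_j)_{j\le i}$ and $n$. They are *retrospective* if $w_i$ may depend on $(\mathbf z_j,R_j)_{j\le n}$. As in [3], neither kind uses the partially observed covariates, so one set of weights serves every quantile level.

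The answer depends on how records are recruited. Without feedback from the data, our IPW-arrival algorithm loses nothing at first order under weak smoothness conditions, and it needs no parametric missingness model. Recruitment may, however, react to earlier data, as in responsive survey designs [4]. Our main result, Theorem 3, gives the minimax exponents for means in both settings. It shows that feedback can slow down every estimator, and that it can impose a further polynomial loss on weights fixed on arrival.

The closest statistical results concern independent and identically distributed (i.i.d.) data analyzed all at once. Robins et al. [5] showed that $\alpha+\gamma\ge d/2$ is necessary for root-$n$ estimation of a mean under missingness at random (MAR). Liu et al. [6] obtained efficiency for $\alpha+\gamma>d/2$ by higher order influence functions, assuming a covariate density bounded above and below. Hirshberg et al. [7] proved efficiency of kernel balancing weights when the regression function lies in the kernel's Hilbert space. For general learners in the partially linear model, Gu [8] bounded the error by the parametric term, a product of approximation errors, and a squared stochastic error. Adaptive covariates are known to make linear and kernel regression harder [9, 10]. None of these works treats irrevocable weights or gives the adaptive rates found here.

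Several ideas are borrowed. Our recursion is a least-mean-squares update, and its energy inequality is classical [11]. Balancing through summed gradients appears in [12]. The reference process in our proof resembles the self-balancing walk [13], and a ridge-type variance bound is known for designed experiments [14]. Pushing orthogonally to a current vector is the basic move in balancing games [15]; we apply it to posterior means and to value functions. The nonadaptive lower bound follows the mixing idea of [5, 16].

Section 2 presents IPW-arrival and its theory. Section 3 treats adaptive recruitment, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 The IPW-arrival algorithm

### 2.1 Sequential computation for the weights

Let $K$ be a measurable positive semidefinite kernel with $K(\mathbf z,\mathbf z)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The algorithm carries one function $\theta\in\mathcal H$, which records where complete cases are so far underweighted.

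**Algorithm 1** IPW-arrival

> **Input:** kernel $K$; step size $\eta\in(0,1/4]$; starting weights $u_i$ (by default $u_i=1$).
>
> 1. Initialize $\theta_1=0$.
> 2. For $i=1,\dots,n$:
>    - **Weight:** $w_i=\min\{n,\max\{0,u_i+\theta_i(\mathbf z_i)\}\}$.
>    - **Update:** $\theta_{i+1}=\theta_i+\eta(1-R_iw_i)K(\mathbf z_i,\cdot)$.

On $[0,1]^d$ we use a *multiscale kernel*. Let $\chi_l(\mathbf z)$ list the monomials of degree at most $d$ in the coordinates of $\mathbf z$ within its dyadic cube of side $2^{-l}$, rescaled to the unit cube. Divide this vector by the square root of its dimension, so that $\|\chi_l\|\le1$. With $J=\lceil\log_2n\rceil$, set

$$K(\mathbf z,\mathbf z')=\frac1{J+1}\sum_{l=0}^J\mathbb I\{\mathbf z,\mathbf z'\text{ share a level-}l\text{ cube}\}\,\chi_l(\mathbf z)^T\chi_l(\mathbf z').\tag{2}$$

### 2.2 The balancing theory of IPW-arrival

For $f\in\mathbb R^n$, define the ridge approximation error $\|f\|_*$ by

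$$\|f\|_*^2=\min_{g\in\mathcal H}\Big\{\sum_{i=1}^n(f_i-g(\mathbf z_i))^2+\|g\|_{\mathcal H}^2/\eta\Big\}.$$

**Theorem 1** *Let $\mathbf z_i$ and $u_i$ be arbitrary and fixed. Let the $R_i$ be independent with $P(R_i=1)=1/\omega_i$, where $1\le\omega_i\le B\le n-1$. There is an event $\mathcal E$, with probability at least $1-2n\exp\{-1/(8B^3\eta)\}$, such that for every $f\in\mathbb R^n$,*

$$\Big(E\Big[\mathbb I_{\mathcal E}\Big\{\sum_{i=1}^n(R_iw_i-1)f_i\Big\}^2\Big]\Big)^{1/2}\le\big(2\|\omega-u\|_*+4B\big)\|f\|_*.\tag{3}$$

*In addition,*

$$E\Big[\mathbb I_{\mathcal E}\sum_{i=1}^nR_i(w_i-\omega_i)^2\Big]\le8\|\omega-u\|_*^2+32B^2n\eta.\tag{4}$$

**Remark 1** The bound (4) on the weights contains the noise term $n\eta$, but the imbalance bound (3) does not. The step size can therefore be nearly constant, which keeps both approximation errors small. Nothing is assumed about the dimension, the spectrum of $K$, or the order of the records.

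### 2.3 Statistical property of the WQR estimator

Write $\boldsymbol\psi_i(\boldsymbol\beta)=\mathbf x_i\{\tau-\mathbb I(y_i\le\mathbf x_i^T\boldsymbol\beta)\}$ and $\mathbf m_i(\boldsymbol\beta)=E\{\boldsymbol\psi_i(\boldsymbol\beta)\mid\mathbf z_i\}$. The dimension $p$ and the constant $B$ are fixed.

**Assumption 1.**

- (a) The records $(y_i,\mathbf x_i,R_i)$ are independent, possibly with different laws, and $\|\mathbf x_i\|\le B$.
- (b) $P(R_i=1\mid y_i,\mathbf x_i)=P(R_i=1\mid\mathbf z_i)\ge1/B$.
- (c) The target $\boldsymbol\beta_n$ solves $\sum_iE\boldsymbol\psi_i(\boldsymbol\beta)=\mathbf 0$. The densities $h_i(\cdot\mid\mathbf x_i)$ of $y_i-\mathbf x_i^T\boldsymbol\beta_n$ given $\mathbf x_i$ are bounded by $B$ and equicontinuous at zero, uniformly in $i$, $n$ and $\mathbf x_i$.
- (d) The eigenvalues of $H_n=n^{-1}\sum_iE\{h_i(0\mid\mathbf x_i)\mathbf x_i\mathbf x_i^T\}$ are bounded away from zero.

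For a fixed $r_0>0$, put

$$A_n^2=E\|\omega-1\|_*^2,\qquad C_n^2=\sup_{\|\boldsymbol\beta-\boldsymbol\beta_n\|\le r_0}\sum_{j=1}^pE\big\|(m_{ij}(\boldsymbol\beta))_{i\le n}\big\|_*^2.$$

**Theorem 2** *Under Assumption 1, run Algorithm 1 with $u_i=1$ and $\eta=(\log n)^{-2}$. If $A_n=o(\sqrt n)$ and $(1+A_n)C_n=o(\sqrt n)$, then any minimizer in (1) satisfies*

$$\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta_n)=H_n^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big[\mathbf m_i+R_i\omega_i(\boldsymbol\psi_i-\mathbf m_i)\big]+o_p(1),\tag{5}$$

*where $\boldsymbol\psi_i$ and $\mathbf m_i$ are evaluated at $\boldsymbol\beta_n$.*

For i.i.d. records, (5) is the semiparametrically efficient expansion for the parameter defined in Assumption 1(c), in the nonparametric MAR model [17, 18].

Let $\mathcal C^s(B)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives of orders $0$ to $\lceil s\rceil-1$ bounded by $B$, and the highest of these are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

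**Corollary 1** *Under Assumption 1 and the tuning of Theorem 2, expansion (5) holds in either case below. The conditions on $\mathbf m_i$ apply to each coordinate and to all $\|\boldsymbol\beta-\boldsymbol\beta_n\|\le r_0$.*

- *(a) The kernel is (2), and $\mathbf z_i\in[0,1]^d$. Moreover, $\omega_i=\omega(\mathbf z_i)$ with $\omega\in\mathcal C^\alpha(B)$, and $\mathbf m_i(\boldsymbol\beta)=\mathbf m(\mathbf z_i;\boldsymbol\beta)$ with $\mathbf m(\cdot;\boldsymbol\beta)\in\mathcal C^\gamma(B)$, where $\alpha,\gamma>0$ and $\alpha+\gamma>d/2$.*
- *(b) The records are i.i.d., and $\mathcal K$ is the integral operator of $K$ under the law of $\mathbf z_1$. Moreover, $\omega-1=\mathcal K^{r_1}f_1$ and $\mathbf m(\cdot;\boldsymbol\beta)=\mathcal K^{r_2}f_2$ with $\|f_1\|_2,\|f_2\|_2\le B$, where $r_1,r_2\in(0,1/2]$ and $r_1+r_2>1/2$.*

**Remark 2** Part (a) reaches the threshold of [5, 6] with nonnegative weights that are never revised, and it does not use $\alpha$ or $\gamma$. Part (b) allows both functions to lie outside $\mathcal H$. If all missing covariates are categorical, $\mathbf m(\cdot;\boldsymbol\beta)$ generally has jumps. Part (a) then does not apply, and the conditions of Theorem 2 must be checked directly.

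### 2.4 Communication cost and local memory

Each site receives $\theta$, weights its own records, and forwards $\theta$ once. The weights are nonnegative, so (1) can then be passed to an existing solver, such as the ADMM of [3].

A kernel of rank $q$ requires a message of $q$ numbers. With kernel (2), each record changes $O(\log n)$ coefficients, so $\theta$ may contain up to $O(n\log n)$ of them. We make no privacy claim for this summary.

## 3 Weighting under adaptive recruitment

### 3.1 Setup

Let $\psi_i\in[-1,1]$ be a statistic available only when $R_i=1$, such as a rescaled coordinate of the QR score at a given $\boldsymbol\beta$.

**Assumption 2.** There is a filtration $(\mathcal F_i)$ such that:

- (a) $\mathbf z_i\in[0,1]^d$ is $\mathcal F_{i-1}$-measurable, and $(R_i,\psi_i)$ is $\mathcal F_i$-measurable.
- (b) Given $\mathcal F_{i-1}$, the variables $R_i$ and $\psi_i$ are independent, with means $\pi(\mathbf z_i)=1/\omega(\mathbf z_i)$ and $m(\mathbf z_i)$.
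- (c) $\omega\in\mathcal C^\alpha(B)$ and $m\in\mathcal C^\gamma(B)$, where $\alpha,\gamma>0$ and $B\ge3$.

Recruitment is *nonadaptive* if all the $\mathbf z_i$ are $\mathcal F_0$-measurable. This permits arbitrary covariate differences among sites. *Adaptive* recruitment is the general case.

The target is $T_n=n^{-1}\sum_im(\mathbf z_i)$, which differs from the complete-data average by $O_p(n^{-1/2})$. A weighting estimator has the form $n^{-1}\sum_iR_iw_i\psi_i$ with real weights. The risk of $\hat T$ is the supremum of $E|\hat T-T_n|$ over all processes satisfying Assumption 2 with the stated type of recruitment.

### 3.2 Minimax rates

**Theorem 3** *For each class of estimators and type of recruitment below, and all large $n$, the smallest attainable risk lies between*

$$c\,n^{-\min(1/2,\kappa)}\quad\text{and}\quad C(\log n)^4\,n^{-\min(1/2,\kappa)}.$$

*Here $c,C>0$ depend only on $(d,\alpha,\gamma,B)$, and $\kappa$ is given in the table.*

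| Estimators | Nonadaptive recruitment | Adaptive recruitment |
|---|---|---|
| Weights fixed on arrival | $(\alpha+\gamma)/d$ | $(\alpha+\gamma)/(d+2\alpha)$ |
| Retrospective weights | $(\alpha+\gamma)/d$ | $(\alpha+\gamma)/\{d+2\min(\alpha,\gamma)\}$ |
| All estimators | $(\alpha+\gamma)/d$ | $(\alpha+\gamma)/\{d+2\min(\alpha,\gamma)\}$ |

**Remark 3** Up to logarithms, the root-$n$ rate requires $\alpha+\gamma\ge d/2$ without feedback. With feedback it requires $\max(\alpha,\gamma)\ge d/2$, and weights fixed on arrival require $\gamma\ge d/2$. For example, with $d=8$, $\alpha=4$ and $\gamma=1$, adaptive recruitment leaves retrospective weights at $n^{-1/2}$ but slows weights fixed on arrival to $n^{-5/16}$.

**Remark 4** The lower bound in the last row uses a recruitment rule that depends only on the observed past. It remains valid if the analyst knows this rule.

### 3.3 Algorithms attaining the rates

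We use kernel (2) throughout. Without feedback, Algorithm 1 with the tuning of Theorem 2 attains the upper bound.

With feedback we use a pilot fit tuned to a smoothness $s$. Set $k=n^{d/(d+2s)}$ and $\eta=k/n$. Divide $[0,1]^d$ into $\lceil k^{1/d}\rceil^d$ equal cubes. In each cube, run the Vovk–Azoury–Warmuth predictor

$$\hat t_i=\xi_i^T\Big(I+\sum_{j\le i}\xi_j\xi_j^T\Big)^{-1}\sum_{j<i}t_j\xi_j,\tag{6}$$

where $\xi_i$ lists the normalized local monomials of degree below $s$ and the sums run over that cube.

For weights fixed on arrival, take $s=\alpha$ and $t_j=R_j$. Truncate $\hat t_i$ to $[1/B,1]$, and use its reciprocal as $u_i$ in Algorithm 1. When $\gamma<\alpha$, the better rate is attained as follows.

**Algorithm 2** IPW-retrospective

> 1. Take $s=\gamma$ and initialize $\theta_1=0$.
> 2. For $i=1,\dots,n$:
>    - **Pilot:** compute $u_i$ by (6) from $\mathbf z_i$ and the earlier complete records, with $t_j=\psi_j$.
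>    - **Prediction:** $\tilde m_i=u_i+\theta_i(\mathbf z_i)$.
>    - **Update:** $\theta_{i+1}=\theta_i+\eta R_i(\psi_i-\tilde m_i)K(\mathbf z_i,\cdot)$.
> 3. Return $\hat T=n^{-1}\sum_i\tilde m_i$.

The output is linear in the observed $\psi_i$, with coefficients depending only on $(\mathbf z_j,R_j)_{j\le n}$. It is therefore a retrospective weighting estimator, whose weights may be negative. For one prespecified statistic it needs only one pass, but its weights are not known until the stream ends.

## 4 Conclusion

The two-stage structure of weighted analysis is unnecessary when recruitment is nonadaptive and the conditions of Theorem 2 hold. Under adaptive recruitment, revising the weights improves the minimax exponent for means exactly when $\gamma<\min(\alpha,d/2)$.

The results have some limits. Theorem 3 concerns means, and we have not proved its analogue for the QR coefficient. Its first row is for deterministic rules, its adaptive upper bounds use the smoothness indices, and logarithmic gaps remain. The constants in Theorem 1 are conservative, and we have not studied numerical performance.

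## Appendix: Proofs

Write $K_i=K(\mathbf z_i,\cdot)$, $K_{ij}=K(\mathbf z_i,\mathbf z_j)$ and $\pi_i=1/\omega_i$.

### A.1 Proof of Theorem 1

Split $f_i=\{f_i-g(\mathbf z_i)\}+\langle g,K_i\rangle$ and apply the Cauchy–Schwarz inequality. For any $c\in\mathbb R^n$,

$$\Big|\sum_ic_if_i\Big|\le\|f\|_*\Big(\sum_ic_i^2+\eta\Big\|\sum_ic_iK_i\Big\|_{\mathcal H}^2\Big)^{1/2}.\tag{7}$$

**Step 1: unbiased reference weights.** Run the recursion from the true weights, without truncation:

$$\zeta_1=0,\qquad v_i=\omega_i+\zeta_i(\mathbf z_i),\qquad e_i=R_iv_i-1,\qquad \zeta_{i+1}=\zeta_i-\eta e_iK_i.$$

Then $e_i+\eta\pi_i\sum_{j<i}K_{ij}e_j=(R_i-\pi_i)v_i$.

Given $f$ and a horizon $t\le n$, define nonrandom numbers $b_t,\dots,b_1$ by

$$b_i=f_i-\eta\sum_{i<j\le t}\pi_jb_jK_{ij}.$$

Exchanging the order of summation gives

$$\sum_{i\le t}f_ie_i=\sum_{i\le t}b_i(R_i-\pi_i)v_i.\tag{8}$$

Put $c_i=\pi_ib_i$ and $\Gamma^2=\sum_{i\le t}\pi_ib_i^2+\eta\|\sum_{i\le t}c_iK_i\|_{\mathcal H}^2$. Then

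$$\sum_{i\le t}c_if_i=\sum_{i\le t}\pi_ib_i^2+\frac\eta2\Big\|\sum_{i\le t}c_iK_i\Big\|_{\mathcal H}^2-\frac\eta2\sum_{i\le t}c_i^2K_{ii}\ge\frac{\Gamma^2}2.$$

By (7), the left side is at most $\|f\|_*\Gamma$. Hence $\sum_{i\le t}\pi_ib_i^2\le4\|f\|_*^2$.

**Step 2: the reference weights stay in range.** Let $\bar v_i$ be $v_i$ truncated to $[0,2B]$, and put $M_t(f)=\sum_{i\le t}b_i(R_i-\pi_i)\bar v_i$. Its terms are martingale differences with conditional ranges of length at most $2B|b_i|$. Step 1 and the Azuma–Hoeffding inequality give

$$EM_t(f)^2\le16B^2\|f\|_*^2,\qquad P(|M_t(f)|>x)\le2\exp\Big(-\frac{x^2}{8B^3\|f\|_*^2}\Big).\tag{9}$$

The vector $f^{(i)}=(K_{ij})_{j\le n}$ satisfies $\|f^{(i)}\|_*^2\le1/\eta$. Let $\mathcal E$ be the event that $|M_{i-1}(f^{(i)})|\le1/\eta$ for every $i$. By (9), it has the stated probability.

On $\mathcal E$, suppose that $v_j=\bar v_j$ for all $j<i$. Then (8) gives

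$$v_i-\omega_i=-\eta M_{i-1}(f^{(i)})\in[-1,1].\tag{10}$$

By induction, $v_i=\bar v_i\in[0,B+1]$ for every $i$. In particular, $\sum_if_ie_i=M_n(f)$ on $\mathcal E$.

**Step 3: the actual weights track the reference weights.** Let $g$ attain $\|\omega-u\|_*$, and set

$$\varepsilon_i=\omega_i-u_i-g(\mathbf z_i),\qquad\Delta_i=w_i-v_i,\qquad\delta_i=\theta_i-g-\zeta_i.$$

With $\tilde w_i=u_i+\theta_i(\mathbf z_i)$, we have

$$\delta_{i+1}=\delta_i-\eta R_i\Delta_iK_i,\qquad \delta_i(\mathbf z_i)=\tilde w_i-v_i+\varepsilon_i.$$

On $\mathcal E$, the weight $w_i$ is the projection of $\tilde w_i$ onto an interval containing $v_i$. Thus $(\tilde w_i-v_i)\Delta_i\ge\Delta_i^2$, and

$$\begin{aligned}\|\delta_{i+1}\|_{\mathcal H}^2&\le\|\delta_i\|_{\mathcal H}^2-2\eta R_i(\Delta_i^2+\varepsilon_i\Delta_i)+\eta^2R_i\Delta_i^2\\&\le\|\delta_i\|_{\mathcal H}^2-\eta R_i\Delta_i^2+2\eta\varepsilon_i^2.\end{aligned}$$

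Sum over $i$, and use $\delta_1=-g$ and $\eta\sum_iR_i\Delta_iK_i=\delta_1-\delta_{n+1}$. This yields

$$\sum_iR_i\Delta_i^2+\eta\Big\|\sum_iR_i\Delta_iK_i\Big\|_{\mathcal H}^2\le4\|\omega-u\|_*^2.\tag{11}$$

On $\mathcal E$, the imbalance equals $M_n(f)+\sum_iR_i\Delta_if_i$. So (7), (9) and (11) give (3), and (9)–(11) give (4). $\square$

### A.2 Proof of Theorem 2

Define

$$S(\boldsymbol\beta)=\sum_iR_iw_i\boldsymbol\psi_i(\boldsymbol\beta),\qquad S^0(\boldsymbol\beta)=\sum_i\big[\mathbf m_i+R_i\omega_i(\boldsymbol\psi_i-\mathbf m_i)\big](\boldsymbol\beta).$$

Their difference is

$$\sum_i(R_iw_i-1)\mathbf m_i(\boldsymbol\beta)+\sum_iR_i(w_i-\omega_i)(\boldsymbol\psi_i-\mathbf m_i)(\boldsymbol\beta).$$

By MAR, the terms of the second sum are independent and centered given all $(\mathbf z_j,R_j)$. Apply Theorem 1 conditionally on the $\mathbf z_j$. We have $P(\mathcal E)\to1$ and, uniformly over $\|\boldsymbol\beta-\boldsymbol\beta_n\|\le r_0$,

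$$E\big[\mathbb I_{\mathcal E}\|S(\boldsymbol\beta)-S^0(\boldsymbol\beta)\|\big]\le(2A_n+4B)C_n+B(8A_n^2+32B^2n\eta)^{1/2}=o(\sqrt n).$$

The difference $S^0(\boldsymbol\beta_n+\mathbf v/\sqrt n)-S^0(\boldsymbol\beta_n)$ is a sum of independent terms. By Assumption 1(c), uniformly over bounded $\mathbf v$, its mean is $-\sqrt nH_n\mathbf v+o(\sqrt n)$ and its variance is $O(\sqrt n)$.

For fixed $\mathbf v$, moving from $\boldsymbol\beta_n$ to $\boldsymbol\beta_n+\mathbf v/\sqrt n$ therefore changes the objective in (1) by

$$-\frac1{\sqrt n}\int_0^1\mathbf v^TS(\boldsymbol\beta_n+t\mathbf v/\sqrt n)\,dt=-\frac{\mathbf v^TS^0(\boldsymbol\beta_n)}{\sqrt n}+\frac12\mathbf v^TH_n\mathbf v+o_p(1).$$

The objective is convex because $w_i\ge0$, and $S^0(\boldsymbol\beta_n)/\sqrt n=O_p(1)$.

We use the convexity lemma [19]. If convex random functions equal $\frac12\mathbf v^TH\mathbf v-\mathbf v^TU_n+o_p(1)$ pointwise, with $H$ positive definite and $U_n=O_p(1)$, then their minimizers are $H^{-1}U_n+o_p(1)$. Applying this along subsequences on which $H_n$ converges proves (5). $\square$

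### A.3 Approximation and proof of Corollary 1

For a function $f$, let $\mathcal N(f)^2=\inf_g\{n\|f-g\|_\infty^2+\|g\|_{\mathcal H}^2/\eta\}$. For every design, $\|(f(\mathbf z_i))_{i\le n}\|_*\le\mathcal N(f)$.

**Lemma 1** *For kernel (2), $f\in\mathcal C^s(B)$ and $n\eta\ge1$,*

$$\mathcal N(f)\le C\sqrt n\,(\log n)\,(n\eta)^{-\min(s/d,\,1/2)}.$$

*Proof* We may assume $s\le d/2$. On each level-$l$ cube, let $f_l$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$, and put $f_{-1}=0$. Then $\|f-f_l\|_\infty\le C2^{-ls}$.

By equivalence of norms on polynomials, $f_l-f_{l-1}$ has local coefficients of size at most $C2^{-ls}$ on each of the $2^{ld}$ cubes. Hence, for $t\le J$,

$$\|f_t\|_{\mathcal H}^2\le C(J+1)\sum_{l\le t}2^{l(d-2s)}\le C(\log n)^22^{t(d-2s)}.$$

Choose $t$ with $2^{td}\le n\eta<2^{(t+1)d}$. $\square$

With $\eta=(\log n)^{-2}$, Lemma 1 gives

$$\mathcal N(f)\le C(\log n)^2n^{(1/2-s/d)_+}.\tag{12}$$

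This verifies the conditions of Theorem 2 in case (a).

In case (b), write $f=\mathcal K^rf_0$ and take $g=n\eta\mathcal K(I+n\eta\mathcal K)^{-1}f$. Then

$$E\|f\|_*^2\le n\langle f,(I+n\eta\mathcal K)^{-1}f\rangle\le B^2n(n\eta)^{-2r},$$

which again verifies them. $\square$

### A.4 Upper bounds in Theorem 3

For Algorithm 1,

$$n(\hat T-T_n)=\sum_i(R_iw_i-1)m(\mathbf z_i)+\sum_iR_iw_i\{\psi_i-m(\mathbf z_i)\}.\tag{13}$$

Consider nonadaptive recruitment and condition on $\mathcal F_0$. On $\mathcal E$, the first sum has the required order by (3) and (12). The second is $O(\sqrt n)$ in mean by (4). Outside $\mathcal E$ the error is at most $n+1$, and $P(\mathcal E^c)$ is smaller than every power of $n$. This settles the first column.

For adaptive recruitment we use the next lemma, which covers both algorithms.

**Lemma 2** *Under Assumption 2, let $(b_i,v_i)$ be either $(1,\omega(\mathbf z_i))$ or $(R_i\psi_i,m(\mathbf z_i))$. Let $u_i$ be bounded and $\mathcal F_{i-1}$-measurable. Let $w_i$ be the projection of $u_i+\theta_i(\mathbf z_i)$ onto a closed interval, possibly $\mathbb R$, that contains all the $v_i$. Suppose that*

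$$\theta_1=0,\qquad e_i=R_iw_i-b_i,\qquad\theta_{i+1}=\theta_i-\eta e_iK_i,\qquad\eta\le1/4.$$

*Put $Q^2=2E\sum_i\pi_i(v_i-u_i)^2+2Bn\eta$. Then, for every bounded function $f$,*

$$E\sum_i\pi_i(w_i-v_i)^2\le Q^2,\qquad E\Big|\sum_ie_if(\mathbf z_i)\Big|\le(Q+\sqrt B)\,\mathcal N(f).$$

*Proof* Write $e_i=R_i\Delta_i+\epsilon_i$ with $\Delta_i=w_i-v_i$. The term $\epsilon_i=R_iv_i-b_i$ is a martingale difference with conditional variance at most $B$. Thus

$$E(e_i\mid\mathcal F_{i-1})=\pi_i\Delta_i,\qquad E(e_i^2\mid\mathcal F_{i-1})\le2\pi_i\Delta_i^2+2B.$$

The projection property gives $\theta_i(\mathbf z_i)\Delta_i\ge\Delta_i^2+(v_i-u_i)\Delta_i$. Therefore

$$E(\|\theta_{i+1}\|_{\mathcal H}^2\mid\mathcal F_{i-1})\le\|\theta_i\|_{\mathcal H}^2-\eta\pi_i\Delta_i^2+2\eta\pi_i(v_i-u_i)^2+2B\eta^2.$$

Summing shows that $E\{\sum_iR_i\Delta_i^2+\|\theta_{n+1}\|_{\mathcal H}^2/\eta\}\le Q^2$. For any nonrandom $g\in\mathcal H$,

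$$\sum_ie_if(\mathbf z_i)=\sum_i\epsilon_i(f-g)(\mathbf z_i)+\sum_iR_i\Delta_i(f-g)(\mathbf z_i)-\langle\theta_{n+1},g\rangle/\eta.$$

Bound the first term by its standard deviation, and the other two jointly by Cauchy–Schwarz. $\square$

We also need the regret bound for (6) [20, Theorem 11.8]. For any sequence of at most $n$ pairs with $\xi_i\in\mathbb R^q$, $\|\xi_i\|\le1$ and $|t_i|\le1$, and for any $\mathbf c\in\mathbb R^q$,

$$\sum_i(\hat t_i-t_i)^2\le\sum_i(\mathbf c^T\xi_i-t_i)^2+\|\mathbf c\|^2+q\log(1+n).$$

Apply it in each cube with the Taylor coefficients of $\pi$ or $m$. For $m$, use the subsequence of complete records. The predictions are $\mathcal F_{i-1}$-measurable, so taking expectations gives, for either algorithm,

$$E\sum_i\pi_i(v_i-u_i)^2\le C(nk^{-2s/d}+k\log n).$$

Here we also used that $t\mapsto1/t$ is Lipschitz on $[1/B,1]$. It follows that $Q^2\le Ck\log n$.

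For Algorithm 1, apply Lemmas 1 and 2 with $f=m$ to the first sum in (13). The second sum is a martingale with variance at most $2Q^2+2Bn$. The risk is therefore at most

$$C(\log n)^{3/2}n^{-1/2}k^{(1/2-\gamma/d)_+}=C(\log n)^{3/2}n^{-\min\{1/2,\,(\alpha+\gamma)/(d+2\alpha)\}}.$$

For Algorithm 2, take $w_i=\tilde m_i$ in Lemma 2. Then

$$n(\hat T-T_n)=\sum_i\Delta_i=\sum_ie_i\omega(\mathbf z_i)-\sum_i\{e_i\omega(\mathbf z_i)-\Delta_i\}.$$

The last sum is a martingale with variance at most $B^2(2Q^2+2Bn)$. Taking $f=\omega$ gives the same risk bound with $\alpha$ and $\gamma$ interchanged. $\square$

### A.5 Lower bounds for all estimators

The bound $cn^{-1/2}$ follows from the usual two-point comparison with $\pi\equiv1$, $\psi_i=\pm1$ and $m\equiv\pm n^{-1/2}/4$. In the remaining cases of the last row, $\alpha,\gamma<d/2$.

**Construction.** Choose a map $\Phi:[0,1]^d\to\mathbb R^3$ with $\|\Phi\|\le1$ that vanishes near the boundary and whose range contains the unit sphere. For $d\ge2$ it can be smooth. For $d=1$, the Hilbert curve gives such a map that is Hölder of order $1/2>\max(\alpha,\gamma)$.

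Divide the domain into $\ell^d$ equal cells. Give each cell an independent vector $\lambda$, uniform on $\{\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3\}$. On that cell, let $x(\mathbf z)=\lambda^T\Phi(\text{rescaled }\mathbf z)$. Put $a=c_0\ell^{-\alpha}$ and $b=c_0\ell^{-\gamma}$. Under hypothesis $\sigma\in\{-1,1\}$, let $\psi=\pm1$ and

$$\pi=\frac{1+ax}2,\qquad m=\frac{\sigma bx}{1+ax}.$$

The perturbations of $\omega$ and $m$ are disjoint rescaled bumps with amplitudes of order $a$ and $b$. So Assumption 2(c) holds for a small enough constant $c_0\le1/13$.

The observed outcome $o$ of a record has a law that is linear in $x$:

$$P(R=0)=\frac{1-ax}2,\qquad P(R=1,\psi=\pm1)=\frac{1+ax\pm\sigma bx}4.$$

Write this law as $p_0(o)\{1+x\,h_\sigma(o)\}$. Under $p_0$, the function $h_\sigma$ has mean zero and second moment at most $a^2+b^2$.

**Recruitment.** Visit the cells in order, taking $N=\lceil n/\ell^d\rceil$ records from each until $n$ have been taken. Before each record, compute the posterior means $\bar\lambda_+$ and $\bar\lambda_-$ of the current cell's vector under the two hypotheses. Recruit at a point where $\Phi$ equals a unit vector $\varphi$ orthogonal to both.

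Under either hypothesis, $x$ then has posterior mean zero. The outcomes are thus i.i.d. with law $p_0$ under both mixtures. The design is a function of past outcomes, so the two laws of the observed data are identical.

**Separation.** Suppose that $N(a^2+b^2)\le1/40$. The posterior probability of $\lambda$ is $L_\lambda/6$, where $L_\lambda$ is the product of the factors $1+(\lambda^T\varphi_j)h_\sigma(o_j)$ over earlier records in the cell. Under $p_0$ this is a martingale, and $E(L_\lambda-1)^2\le e^{1/40}-1\le1/36$. Hence, for every record,

$$Ex^2=\frac16\sum_\lambda E\{L_\lambda(\lambda^T\varphi)^2\}\ge\frac13-\frac16=\frac16.$$

Since $Ex=0$ and $x/(1+ax)=x-ax^2/(1+ax)$, we obtain

$$-\sigma E_\sigma m(\mathbf z_i)=ab\,E\frac{x^2}{1+ax}\ge\frac{ab}{12}.$$

The means of $T_n$ under the two mixtures thus differ by at least $ab/6$, while every estimator has the same law under both. Its risk is at least $ab/12$.

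For adaptive recruitment take $\ell=\lceil n^{1/\{d+2\min(\alpha,\gamma)\}}\rceil$. For nonadaptive recruitment take $\ell=\lceil n^{1/d}\rceil$. In that case $N=1$, both posterior means are zero, and $\varphi$ can be fixed in advance. In both cases $N(a^2+b^2)\le4c_0^2\le1/40$, and $ab$ has the stated order. $\square$

### A.6 Lower bound for weights fixed on arrival

We first study a game in a single cell. At each step $j=1,\dots,N$, a recruiter uses the past to choose $\varphi_j\in\mathbb R^2$, either a unit vector or zero. A deterministic rule assigns a real weight $w_j$ from $\varphi_j$ and the past. Allowing dependence on $R_j$ changes nothing, since only the value at $R_j=1$ is used. Set

$$P_\lambda(R_j=1\mid\text{past})=\frac{1+a\lambda^T\varphi_j}2,\qquad a=\frac1{10\sqrt N},\qquad I_j=\sum_{i\le j}(R_iw_i-1)\varphi_i.$$

Each deterministic strategy generates a finite binary tree, so every expectation below is a finite sum.

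**Lemma 3** *For every weighting rule there are $\lambda\in\{0,\mathbf e_1,\mathbf e_2\}$, $\mu\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ and a strategy such that $E_\lambda(\mu^TI_N)\ge\delta$, where $\delta=\sqrt N/4000$.*

*Proof* **Step 1: value functions.** Given a history of length $j$, let $V_j^\mu$ be the supremum over continuation strategies of $E_0\{\mu^T(I_N-I_j)\mid\text{history}\}$. Choosing zeros shows that $V_j^\mu\ge0$. If some $V_0^\mu>\delta$, we are done. So assume that all four are at most $\delta$.

Along any strategy the values are then finite, and

$$\varrho_j^\mu=V_{j-1}^\mu-E_0\{\mu^T(I_j-I_{j-1})+V_j^\mu\mid\text{past}\}\ge0.$$

Put $\varrho_j=\sum_\mu\varrho_j^\mu$. The four directions sum to zero, so $U_j=\sum_\mu V_j^\mu$ is a nonnegative $P_0$-supermartingale with

$$U_0\le4\delta,\qquad E_0\sum_j\varrho_j\le4\delta.\tag{14}$$

**Step 2: the strategy.** Let $V_j=(V_j^{\mathbf e_1},V_j^{\mathbf e_2})^T$, $r=16\delta$ and $\epsilon_j=2R_j-1$. The likelihood ratio of $P_\lambda$ to $P_0$ is $L_j^\lambda=\prod_{i\le j}(1+a\lambda^T\varphi_i\epsilon_i)$.

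Choose a unit vector $\varphi_j\perp V_{j-1}$ as long as $U_{j-1}\le r$ and $L_{j-1}^{\mathbf e_1},L_{j-1}^{\mathbf e_2}\in[1/2,3/2]$. After the first violation, choose zeros. Let $\nu\le N$ be the number of nonzero choices. The maximal inequalities for $U$ and $L^\lambda$ give

$$P_0(\nu<N)\le\tfrac14+8(e^{1/100}-1)<\tfrac12,$$

so $E_0\nu\ge N/2$.

For $j\le\nu$, write

$$I_j-I_{j-1}=\Big(\frac{w_j}2-1+\frac{w_j}2\epsilon_j\Big)\varphi_j,\qquad X_j=V_j-V_{j-1}=F_j+D_j\epsilon_j,$$

where $F_j$ and $D_j$ are determined by the past. By the definition of $\varrho_j^\mu$,

$$F_j=-(w_j/2-1)\varphi_j-(\varrho_j^{\mathbf e_1},\varrho_j^{\mathbf e_2})^T.\tag{15}$$

**Step 3: the value vector moves little.** Let $G(v)=(r^2+\|v\|^2)^{1/2}$. For $\|v\|\le r$ and any $x$,

$$G(v+x)-G(v)-\frac{v^Tx}{G(v)}\ge\frac{r^2\|x\|^2}{2G(v)^2G(v+x)}\ge\frac{\|x\|^2}{4(2r+\|x\|)}.\tag{16}$$

For the first inequality, put $t=G(v)+v^Tx/G(v)$. Direct expansion gives $G(v+x)^2-t^2\ge r^2\|x\|^2/G(v)^2$, and $0<G(v+x)+t\le2G(v+x)$.

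Orthogonality and (15) give $V_{j-1}^TF_j/G(V_{j-1})\ge-\varrho_j$. Also, $E_0G(V_\nu)-G(V_0)\le E_0U_\nu\le4\delta$. Summing (16) and using (14),

$$E_0\sum_{j\le\nu}\frac{\|X_j\|^2}{2r+\|X_j\|}\le32\delta.$$

Let $W=E_0\sum_{j\le\nu}\|X_j\|$. Cauchy–Schwarz gives $W^2\le32\delta(2rN+W)$, and hence $W\le64\delta\sqrt N$.

Both $\|F_j\|$ and $\|D_j\|$ are at most $E_0(\|X_j\|\mid\text{past})$. By (15), $|w_j/2-1|\le\|F_j\|+\varrho_j$. Therefore

$$E_0\sum_{j\le\nu}\big(|w_j/2-1|+\|D_j\|\big)\le2W+4\delta\le132\,\delta\sqrt N.\tag{17}$$

**Step 4: change of measure.** For $\lambda\in\{\mathbf e_1,\mathbf e_2\}$ and $j\le\nu$, the conditional drift of $\lambda^T(I_j+V_j)$ under $P_\lambda$ is

$$-\varrho_j^\lambda+a(\lambda^T\varphi_j)\,\lambda^T\Big(\frac{w_j}2\varphi_j+D_j\Big)\ge-\varrho_j^\lambda+a\big\{(\lambda^T\varphi_j)^2-|w_j/2-1|-\|D_j\|\big\}.$$

Multiply by $L_{j-1}^\lambda\in[1/2,2]$, take $E_0$, and sum over $j\le\nu$ and both values of $\lambda$. We have $\sum_\lambda(\lambda^T\varphi_j)^2=1$ and $V_0^\lambda\ge0$. Since $L_\nu^\lambda\le2$, we also have $\sum_\lambda E_\lambda V_\nu^\lambda\le2E_0U_\nu\le8\delta$. Using $I_N=I_\nu$, (14) and (17), we get

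$$\sum_\lambda E_\lambda(\lambda^TI_N)\ge a\Big(\frac N4-528\,\delta\sqrt N\Big)-16\delta=(100-68.8)\,\delta>2\delta.$$

One of the two values of $\lambda$, with $\mu=\lambda$, proves the lemma. $\square$

**Completion of the proof of Theorem 3.** Take $\ell=\lfloor c_1n^{1/(d+2\alpha)}\rfloor$ and $N=\lfloor n/\ell^d\rfloor$, and put $a=1/(10\sqrt N)$ and $b=c_0\ell^{-\gamma}$. For small $c_1$ we have $a\le c_0\ell^{-\alpha}$.

Let $\Phi$ now be a smooth map into the unit disc that vanishes near the boundary and whose range contains the unit circle. Give each of the $\ell^d$ cells an independent type $(\lambda,\mu)$, uniform over the twelve pairs in Lemma 3. On that cell, set

$$\pi=\frac{1+a\lambda^T\Phi}2,\qquad m=b\,\mu^T\Phi,\qquad\psi=\pm1.$$

For small $c_0$, Assumption 2(c) holds.

Fix any rule for weights fixed on arrival. The recruiter visits the cells in order and takes $N$ records from each, using one fixed point of the cell for each value of $\varphi$. Leftover records are placed where $\Phi=0$.

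Given the history before a cell, the weighting rule restricts to a rule in the game, and Lemma 3 supplies a pair and a strategy. If this pair equals the cell's type, the recruiter follows that strategy. Otherwise it chooses zeros.

The earlier history is independent of the cell's type, so a match has probability $1/12$. The second sum in (13) has mean zero. Averaging over the types therefore gives

$$E(\hat T-T_n)\ge\frac{\ell^d\,b\,\delta}{12n}\ge c\,n^{-(\alpha+\gamma)/(d+2\alpha)}.$$

Some fixed assignment of types has at least this bias. Together with its recruitment strategy, it defines a process satisfying Assumption 2. Combined with the bound $cn^{-1/2}$ from Sect. A.5, this completes the proof. $\square$
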